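# A Short Proof of Breakpoint Optimality for Cooperative Commitment Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Two cooperating agents can settle on a probabilistic commitment through a query, in which one offers $k$ commitments and the other picks the one of highest joint value. Zhang, Durfee, and Singh (2021) proved that an optimal query can be assembled from the breakpoints of the offering agent's value function. We give a short, self-contained proof. The value of a query is convex in any offered probability near a point that is not a breakpoint. Therefore an optimal query whose probabilities have the largest sum contains only breakpoints. The argument uses no linear programming, query-improvement theorem, or approximation by grids. A separate elementary argument shows that the breakpoints are finite in number.

## 1 Introduction

A commitment lets one agent plan around another without knowing the other's plan. When actions have random outcomes, the promise must be probabilistic: a *provider* undertakes to establish a precondition for a *recipient* by time $T$ with probability at least $p$. Cooperating agents want the pair $(T,p)$ that maximizes the sum of their values. Since neither knows the other's environment, Zhang, Durfee, and Singh (2021), henceforth ZDS, have the provider offer $k$ commitments and the recipient choose among them.

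Finding the best offer looks difficult for two reasons: i) each probability ranges over a continuum; and ii) the worth of one offered commitment depends on the others. The main theorem of ZDS, their Theorem 5, says that the provider loses nothing by offering only *breakpoints*. These are the ends of its range of feasible probabilities and the points where its own value changes slope. The same breakpoints serve for every $k$ and every belief about the recipient.

The contribution of this paper is a simpler proof of that theorem, stated here as Theorem 3. We handle i) and ii) together by moving one probability while holding the rest of the query fixed. The proof consists of Eq. (2), the first paragraph of Appendix A.2, and Appendix A.3. The rest of the appendix reproves the other properties that ZDS established for the two value functions.

## 2 Related Work

Probabilistic commitments were studied by Xuan and Lesser (1999), and Witwicki and Durfee (2007) searched over them heuristically. The model, the protocol, and the theorems below are due to ZDS, whose proof of the main theorem is the only one we know. It first analyzes the provider's linear program and settles the case $k=1$ for every prior. It then applies that case to the posterior after each response, using a theorem of Viappiani and Boutilier (2010) that replacing the choices by their posterior optima cannot worsen a query. This treats finite sets of commitments, and an approximation by grids reaches the continuum. From their proof we keep only the short argument that the recipient's value is convex.

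Our tools are classical. Writing the value of a query as an expected maximum is standard in preference elicitation (Viappiani and Boutilier 2010). Choosing an extreme maximizer of a convex function is the idea of Bauer's (1958) maximum principle, which we use locally and in one variable. For linear utilities, Meng et al. (2020) make the related observation that recommended items can be taken from the vertices of the catalogue's convex hull.

To show that there are finitely many breakpoints, we use the fact that the payoff vectors of a finite MDP form a polytope. Li, Ju, and Shroff (2024) treat the discounted case, and Main and Randour (2025) study more general payoff sets. We prove the case we need by the arguments of Kuhn (1953) and of Derman and Strauch (1966).

## 3 Probabilistic Commitment Model

Each agent has a Markov decision process (MDP) with finitely many states and actions and with horizon $H$. The states are divided into disjoint layers $S_0,\dots,S_H$. A run starts at $s_0\in S_0$. At $s\in S_h$ with $h<H$, action $a$ earns $R(s,a)$ and leads to $s'\in S_{h+1}$ with probability $P(s'\mid s,a)$. A policy $\pi$ gives a distribution $\pi(\cdot\mid s)$ over actions at each state, and its value is its expected total reward.

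The agents share one binary state feature $u$, which only the provider controls. It starts at $u^-$, and if it switches to $u^+$ it stays there.

**The provider's value.** For a provider policy $\pi$, let $y(\pi)$ be its value and let $x_T(\pi)$ be the probability that $u=u^+$ at time $T$. Summing over runs shows that both are polynomials in the numbers $\pi(a\mid s)$. They are therefore continuous on the set of policies, which is a compact product of simplices.

A commitment $c=(T,p)$, with $T\in\{1,\dots,H\}$, is *feasible* if $0\le p\le \overline p(T):=\max_\pi x_T(\pi)$. Let $\mathcal F$ be the set of feasible commitments. On $\mathcal F$, the provider's value is

$$
v^{\rm p}(T,p)=\max\{\,y(\pi): x_T(\pi)\ge p\,\}. \tag{1}
$$

**The recipient's value.** The recipient's state is a pair $(l,u)$. Its next local state $l_{h+1}$ is drawn from a fixed distribution determined by $(l_h,u_h,a_h)$, independently of $u_{h+1}$. Given $(T,p)$, the recipient models $u$ by a single independent coin. Before time $T$ the feature is $u^-$. At time $T$ it becomes $u^+$ with probability $p$, and afterwards it never changes. The optimal value of the resulting MDP is $v^{\rm r}(T,p)$.

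**Breakpoints.** A feasible probability $p$ is a *breakpoint* for $T$ if it is $0$ or $\overline p(T)$, or if the slope of $v^{\rm p}(T,\cdot)$ changes there, meaning that this function is affine on no neighborhood of $p$. Let $\mathcal C\subseteq\mathcal F$ be the set of commitments $(T,p)$ in which $p$ is a breakpoint for $T$. This set depends only on the provider's MDP.

## 4 Commitment Value Structure

The next two theorems are Theorems 1 and 2 of ZDS. All three theorems of this paper are proved in the appendix.

**Theorem 1.** For each $T$, the function $v^{\rm p}(T,\cdot)$ is non-increasing, concave, and piecewise linear with finitely many pieces. In particular, $\mathcal C$ is finite.

Let $M^{\rm r-}$ and $M^{\rm r+}$ be the recipient's MDP with $u$ frozen at $u^-$ and at $u^+$, and let $V^*$ denote the optimal value from a given state. ZDS assume that the precondition never harms the recipient.

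**Assumption 1.** $V^*_{M^{\rm r-}}(l,u^-)\le V^*_{M^{\rm r+}}(l,u^+)$ for every local state $l$.

**Theorem 2.** For each $T$, the function $v^{\rm r}(T,\cdot)$ is a maximum of finitely many affine functions, and so is convex, continuous, and piecewise linear. If Assumption 1 holds, it is also non-decreasing.

From this section, the proof of the main theorem uses only the convexity and continuity of $v^{\rm r}$.

## 5 Optimal Commitment Queries

The provider has a prior $\mu=(\mu_1,\dots,\mu_N)$ over $N$ candidate MDPs for the recipient. Candidate $i$ has value function $v^{\rm r}_i$ and joint value $v_i=v^{\rm p}+v^{\rm r}_i$. The expected utility of a commitment is $EU(c;\mu)=\sum_i\mu_i v_i(c)$.

A *query* is a nonempty finite set $\mathcal Q\subseteq\mathcal F$. Candidate $i$ answers with a commitment $c(i)\in\mathcal Q$ that maximizes $v_i$, with ties settled by a fixed rule. Write $\mathcal Q\rightsquigarrow c$ for the event that the answer is $c$. The *expected utility of selection* is the average posterior expected utility of the answer:

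$$
EUS(\mathcal Q;\mu)=\sum_{c}\Pr(\mathcal Q\rightsquigarrow c)\;EU(c;\ \mu\mid\mathcal Q\rightsquigarrow c),
$$

where the sum runs over answers of positive probability. By Bayes' rule, the term for $c$ equals $\sum_{i:\,c(i)=c}\mu_i v_i(c)$. Hence

$$
EUS(\mathcal Q;\mu)=\sum_{i=1}^N\mu_i\,\max_{c\in\mathcal Q}\big[v^{\rm p}(c)+v^{\rm r}_i(c)\big]. \tag{2}
$$

Adding $c'$ to $\mathcal Q$ thus gains $\sum_i\mu_i\max\{0,\ v_i(c')-\max_{c\in\mathcal Q}v_i(c)\}$. This gain is nonnegative, and it cannot increase as $\mathcal Q$ grows. The latter fact is the submodularity stated in Theorem 4 of ZDS.

**Optimality of the breakpoints.** We can now state the main theorem. It does not require Assumption 1.

**Theorem 3.** For every prior $\mu$ and every $k\ge1$, some query $\mathcal Q^*\subseteq\mathcal C$ of size $\min\{k,|\mathcal C|\}$ maximizes $EUS$ among all queries of size at most $k$. In particular, for $k\le|\mathcal C|$,

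$$
\max_{\mathcal Q\subseteq\mathcal F,\ |\mathcal Q|=k}EUS(\mathcal Q;\mu)\;=\;\max_{\mathcal Q\subseteq\mathcal C,\ |\mathcal Q|=k}EUS(\mathcal Q;\mu). \tag{3}
$$

Eq. (3) is Theorem 5 of ZDS. The condition $k\le|\mathcal C|$ is implicit there, since otherwise the right side ranges over no queries. For larger $k$, Theorem 3 says that $\mathcal C$ itself is an optimal query.

Taking $k=1$ gives $\max_{c\in\mathcal F}EU(c;\mu)=\max_{c\in\mathcal C}EU(c;\mu)$, which is their Lemma 1. Taking also $N=1$ gives their Theorem 3, on the best commitment for a known recipient.

## 6 Discussion

The original proof passes from single commitments to queries through the posteriors. That step can be skipped because the maximum and the average in Eq. (2) preserve convexity. The table shows what becomes of each part of the original proof.

| Step in ZDS | In this paper |
|---|---|
| Convexity of $v^{\rm r}$ | Kept |
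| Concavity and piecewise linearity of $v^{\rm p}$, through a linear program and its basic solutions | Not needed for optimality; proved separately from a polygon |
| The case $k=1$ for every prior | A consequence of the theorem |
| The query-improvement theorem of Viappiani and Boutilier | Not needed |
| A lemma on finite supersets of $\mathcal C$, followed by approximation with grids | One choice of a maximizer on a compact set |

The proofs of Theorems 1 and 3 are independent. Theorem 3 locates an optimum in $\mathcal C$, and it holds for any provider with a compact set of policies on which $x_T$ and $y$ are continuous. The provider's finite MDP is what makes $\mathcal C$ finite, and so suitable for exhaustive or greedy search. We have not addressed the cost of computing $\mathcal C$.

## References

Bauer, H. 1958. Minimalstellen von Funktionen und Extremalpunkte. *Archiv der Mathematik* 9: 389–393.

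Derman, C.; and Strauch, R. E. 1966. A Note on Memoryless Rules for Controlling Sequential Control Processes. *Annals of Mathematical Statistics* 37(1): 276–278.

Kuhn, H. W. 1953. Extensive Games and the Problem of Information. In *Contributions to the Theory of Games II*, 193–216. Princeton University Press.

Li, Y.; Ju, P.; and Shroff, N. B. 2024. How to Find the Exact Pareto Front for Multi-Objective MDPs? arXiv:2410.15557.

Main, J. C. A.; and Randour, M. 2025. Mixing Any Cocktail with Limited Ingredients: On the Structure of Payoff Sets in Multi-Objective POMDPs and its Impact on Randomised Strategies. arXiv:2502.18296.

Meng, Y.; et al. 2020. The Item Selection Problem for User Cold-Start Recommendation. arXiv:2010.14013.

Viappiani, P.; and Boutilier, C. 2010. Optimal Bayesian Recommendation Sets and Myopically Optimal Choice Query Sets. In *Advances in Neural Information Processing Systems 23*.

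Witwicki, S. J.; and Durfee, E. H. 2007. Commitment-Driven Distributed Joint Policy Search. In *Proceedings of AAMAS*.

Xuan, P.; and Lesser, V. R. 1999. Handling Uncertainty in Multi-Agent Commitments. Computer Science Technical Report 1999-05, University of Massachusetts Amherst.

Zhang, Q.; Durfee, E. H.; and Singh, S. 2021. Efficient Querying for Cooperative Probabilistic Commitments. In *Proceedings of AAAI* 35(13). arXiv:2012.07195.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix $T$ and put $z(\pi)=(x_T(\pi),y(\pi))$. Let $K\subseteq\mathbb R^2$ be the convex hull of the points $z(d)$, where $d$ ranges over the finitely many deterministic policies. It is a convex polygon, possibly a segment or a point. We claim that the points $z(\pi)$ are exactly the points of $K$.

A run visits no state twice, so a policy $\pi$ may draw its actions at all states independently before the run begins. This makes it a lottery over deterministic policies, and so $z(\pi)\in K$.

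Conversely, take any lottery over deterministic policies. Let $m(s)$ be the probability that it visits $s$, and let $\pi(a\mid s)$ be the conditional probability that it then plays $a$. Choose $\pi(\cdot\mid s)$ arbitrarily if $m(s)=0$ or $s\in S_H$. Then $m(s_0)=1$ and

$$
m(s')=\sum_{s\in S_h}\sum_a m(s)\,\pi(a\mid s)\,P(s'\mid s,a)\qquad(s'\in S_{h+1}).
$$

The visit probabilities of the policy $\pi$ obey the same recursion from the same start, so they equal $m$. Thus $\pi$ and the lottery give the same probability to every state and every state–action pair, and $z(\pi)$ is the lottery's average of the points $z(d)$. This proves the claim.

By Eq. (1), $v^{\rm p}(T,p)=\max\{y:(x,y)\in K,\ x\ge p\}$. The graph of this function runs horizontally from $p=0$ to a highest vertex of $K$, and then follows the upper boundary of $K$ to $p=\overline p(T)$. It is therefore non-increasing, concave, and made of finitely many segments. ∎

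### A.2 Proof of Theorem 2

**Proof of convexity, continuity, and piecewise linearity.** This argument is from ZDS. Fix $T$. For a recipient policy $\rho$, let $\alpha_\rho$ and $\beta_\rho$ be its values when the coin is forced to $u^+$ and to $u^-$, respectively. Neither depends on $p$. Conditioning on the coin shows that $\rho$ has value $p\alpha_\rho+(1-p)\beta_\rho$. Backward induction yields a deterministic optimal policy, so

$$
v^{\rm r}(T,p)=\max_{\rho\ \text{deterministic}}\big[\,p\,\alpha_\rho+(1-p)\,\beta_\rho\,\big],
$$

a maximum of finitely many affine functions.

**Proof of monotonicity.** Let $\rho$ act optimally for $M^{\rm r-}$ at all states with $u^-$, and optimally for $M^{\rm r+}$ at all states with $u^+$. The coin affects neither the rewards before time $T$ nor the local state $l_T$. Assumption 1, applied at $l_T$, therefore gives $\alpha_\rho\ge\beta_\rho=v^{\rm r}(T,0)$. Hence $v^{\rm r}(T,q)\ge v^{\rm r}(T,0)$ for all $q$. For $0\le p\le q$, convexity now gives

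$$
v^{\rm r}(T,p)\le\max\{v^{\rm r}(T,0),\,v^{\rm r}(T,q)\}=v^{\rm r}(T,q).\qquad ∎
$$

### A.3 Proof of Theorem 3

Write each query of size at most $k$ as a list of $k$ feasible commitments $(T_j,p_j)$, with repeats allowed. By Eq. (2), its $EUS$ is

$$
F=\sum_i\mu_i\max_{j}\big[v^{\rm p}(T_j,p_j)+v^{\rm r}_i(T_j,p_j)\big].
$$

**Choice of a maximizer.** Among the lists that maximize $F$, take one with the largest sum $p_1+\dots+p_k$.

To see that such a list exists, attach to each entry a provider policy $\pi_j$ with $0\le p_j\le x_{T_j}(\pi_j)$. These extended lists form a nonempty compact set, on which

$$
G=\sum_i\mu_i\max_j\big[y(\pi_j)+v^{\rm r}_i(T_j,p_j)\big]
$$

is continuous. By Eq. (1), maximizing $G$ over the policies alone gives $F$. The maximizers of $F$ are therefore the projections of the maximizers of $G$. They form a nonempty compact set, on which the sum attains a maximum.

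**Every entry is a breakpoint.** Suppose $(T_j,p_j)\notin\mathcal C$. Then $v^{\rm p}(T_j,\cdot)$ is affine on some interval $[p_j-\delta,\,p_j+\delta]$ of feasible probabilities, with $\delta>0$. Let $f(p)$ be the value of $F$ when $p_j$ alone is replaced by $p$.

On this interval, for each $i$, the $j$th bracket in $F$ is convex in $p$ by Theorem 2, and the other brackets are constant. Maxima and nonnegative combinations preserve convexity, so $f$ is convex there. Consequently

$$
f(p_j+\delta)\;\ge\;2f(p_j)-f(p_j-\delta)\;\ge\;f(p_j),
$$

where the second inequality holds because $f(p_j)$ is the maximum of $F$. Raising $p_j$ by $\delta$ thus gives a maximizer with a larger sum, a contradiction.

**Size of the query.** The entries of the list form a subset of $\mathcal C$ that is optimal among queries of size at most $k$. Add elements of $\mathcal C$ until its size is $\min\{k,|\mathcal C|\}$. By Eq. (2) this cannot lower its $EUS$, so the result is the required $\mathcal Q^*$. ∎
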